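# The Bit Complexity of Rational Orthogonal Diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits a rational orthogonal matrix needs in order to bring a symmetric $n\times n$ matrix of spectral norm at most one within Frobenius distance $\delta$ of diagonal form. For $\delta$ below an absolute constant, the worst-case answer is $\Theta(\log(n/\delta))$ bits per entry on average. Del Pia's rational Jacobi algorithm guarantees $O(n^2\log^2(n/\delta))$ bits, and every earlier bound known to us grows at least linearly in $n$. We show that some matrices force a common denominator $\Omega(n/\delta^2)$. We then give a Las Vegas polynomial-time algorithm that attains the denominator $(n/\delta)^C$ for an absolute constant $C$. A deterministic version loses a doubly logarithmic factor in the exponent. For matrices of rank at most $n/200$, the worst-case denominator has order exactly $\delta^{-2}$, up to factors depending on $n$. For unrestricted rank and $n\ge6$, the exponent is strictly larger than $2$.

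## 1 Introduction

A rational near-diagonalization problem consists of a symmetric matrix $A\in\mathbb R^{n\times n}$, with $n\ge2$, and a tolerance $\delta\in(0,1]$. It asks for a matrix $L$ such that

$$L\in\mathbb Q^{n\times n},\qquad L^{\mathsf T}L=I,\qquad \operatorname{off}(L^{\mathsf T}AL)\le\delta. \tag{DIAG}$$

Here $\operatorname{off}(\cdot)$ is the Frobenius norm of the off-diagonal part. We write $\|\cdot\|$ for the Euclidean and spectral norms, and we scale so that $\|A\|\le1$. Logarithms are to base $2$.

Del Pia [4, Theorem 2] solves Problem DIAG in polynomial time for rational data. This is the basis of his simultaneous diagonalization algorithm and of his approximation scheme for mixed integer quadratic programming. His analysis bounds the length of each entry of $L$ by $O(n^2\log^2(n/\delta))$ bits. We ask how far any method can lower this bound.

We measure $L$ in two ways. Its *denominator* $\operatorname{den}(L)$ is the least positive integer $q$ for which $qL$ is integral. Its *size*, $\operatorname{size}(L)$, is the total encoding length of its entries as reduced fractions, as in [4]. Let $q^*(A,\delta)$ be the least denominator of a solution to Problem DIAG, and put

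$$\rho_n:=\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor,\qquad \kappa_n:=\frac{n(n-1)}{2(\rho_n+1)}.$$

Note that $\kappa_n>2$ for $n\ge6$.

**Theorem 1 (Lower bounds).** *There is an absolute constant $c>0$ such that the following hold for every $n\ge2$.*

*(i) For every $\delta\in(0,c]$ there is a symmetric $A\in\mathbb Q^{n\times n}$ with $\|A\|\le1$ for which every solution to Problem DIAG satisfies*
$$\operatorname{den}(L)\ge c\,n/\delta^2\qquad\text{and}\qquad \operatorname{size}(L)\ge c\,n^2\log(n/\delta).$$

*(ii) If $0<\kappa<\kappa_n$, then almost every real symmetric $A$ has $q^*(A,\delta)\ge\delta^{-\kappa}$ for all sufficiently small $\delta$.*

If the condition $L^{\mathsf T}L=I$ is dropped, entrywise rounding of an eigenvector matrix achieves denominator $O(n/\delta)$. Exact orthogonality therefore at least doubles the worst-case length of the denominator as $\delta\to0$. Our second result shows that it never costs more than a constant factor, whatever the dimension.

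**Theorem 2 (Matching algorithm).** *There is an absolute constant $C$ such that the following hold for rational $A$ and $\delta$ with $\|A\|\le1$.*

*(i) A randomized algorithm, which is always correct and runs in expected polynomial time, solves Problem DIAG with $\operatorname{den}(L)\le(n/\delta)^C$. If $n\ge21$, then $\operatorname{den}(L)$ is a power of two.*

*(ii) A deterministic polynomial-time algorithm solves Problem DIAG with $\operatorname{den}(L)\le(n/\delta)^{C\log\log(4n/\delta)}$.*

The output in (i) has size $O(n^2\log(n/\delta))$, which is optimal up to a constant factor by Theorem 1. The inertia guarantee of [4, Theorem 3] can be added at the same cost (Corollary 1). Moreover, every orthogonal matrix has an exactly orthogonal approximation of this size (Corollary 2).

When the rank is a small fraction of the dimension, we can identify the exponent exactly.

**Theorem 3 (Exact exponent for low rank).** *For every $n\ge200$ there is a constant $C_n$ such that, for all $\delta\in(0,1/10]$,*
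$$\frac1{18\,\delta^2}\le\max_A q^*(A,\delta)\le\frac{C_n}{\delta^2},$$
*where $A$ ranges over the real symmetric $n\times n$ matrices with $\|A\|\le1$ and rank at most $n/200$.*

The upper bound in Theorem 3 is an existence statement. For unrestricted rank we do not determine the exponent of $1/\delta$. It lies between $\max(2,\kappa_n)$ and $C$, and our value of $C$ is large.

**Related work.** Short rational rotations were studied in the plane by Canny, Donald and Ressler [1], and in three dimensions by Milenkovic and Milenkovic [9]. In general dimension one can round the normals of $n$ Householder reflections, which gives denominator $(n/\delta)^{O(n)}$; see Schmutz [14] for an explicit bound based on reflections. For fixed $n$, Ghosh, Gorodnik and Nevo [5] use automorphic forms to approximate on the orthogonal group. Their exponent also grows linearly in $n$. Optimal or nearly optimal exponents for almost all targets are known in other settings, including the symmetric space of $\mathrm{SL}_n$ [7] and unitary groups in dimensions $4$ and $8$ [3]. To our knowledge, Theorem 2 is the first bound for orthogonal matrices that is polynomial in $n$ and $1/\delta$ jointly, even as an existence statement.

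For fixed $n$, Theorem 1(ii) is an instance of the standard pigeonhole bound [5], and rational points on semisimple groups have been counted asymptotically [6]. Part (i) needs a count that is uniform in $n$, which we prove directly.

The gap around a rational point used in Example 1 is classical. Sardari [13] showed that it essentially determines the covering radius of the integer points on a sphere in five or more variables. The proof of Theorem 3 obtains the same exponent for up to $n/200$ mutually orthogonal vectors at once.

**The main obstacle.** The denominators of rational factors multiply. A plane rotation or a hyperplane reflection has $O(n)$ parameters, so a general orthogonal matrix needs $\Omega(n)$ such factors. To use only $O(1)$ factors, we must round $\Omega(n)$ vectors together, keeping them exactly orthogonal and of exactly equal length. This is a system of $\Omega(n^2)$ quadratic Diophantine equations. Gram–Schmidt orthogonalization does not help, because it multiplies the bit length by $n$ again.

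**Our approach.** We round the vectors independently and then repair their inner products in a few spare directions. Each vector receives a tag $(1,b,b^2)$ in three directions of its own. A later vector can set its inner product with a tagged vector by writing base-$b$ digits in those directions. The digits are much smaller than the tags, so the errors they introduce do not accumulate. Lagrange's four-square theorem then equalizes the lengths.

The tags adapt the gadget vectors used for lattice trapdoors [8]. Completing a vector by a sum of squares is familiar from quantum gate synthesis [12]. To reduce an arbitrary orthogonal matrix to $O(1)$ reflections with spare directions, we combine a block decomposition with Wonenburger's factorization into two involutions [15].

**Organization of the paper.** The lower bounds are in Section 2, and the repair step is in Section 3. Section 4 applies that step with coordinate directions to prove Theorem 2. Section 5 applies it with short lattice directions to prove Theorem 3.

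## 2 Lower bounds

### 2.1 A matrix of rank one

A rational unit vector of small denominator cannot be very close to a coordinate vector without being equal to it. This already forces the exponent $2$.

**Example 1.** Let $\delta\le1/10$, and choose a rational $t\in[3\delta,4\delta]$. Let $u$ be the unit vector in the direction $(1,t,0,\dots,0)$, and let $A:=uu^{\mathsf T}$, a rational matrix. If $L$ solves Problem DIAG and $w:=L^{\mathsf T}u$, then
$$\delta^2\ge\operatorname{off}(ww^{\mathsf T})^2=1-\sum_iw_i^4\ge1-\max_iw_i^2.$$
Up to sign, some column $x$ of $L$ thus makes an angle at most $\arcsin\delta$ with $u$. The angle between $u$ and $e_1$ is $\arctan t\in[2\delta,4\delta]$. Hence the angle between $x$ and $e_1$ lies in $(0,6\delta]$, and $0<1-x_1\le18\delta^2$. It follows that $\operatorname{den}(L)\ge1/(18\delta^2)$.

### 2.2 Counting rational orthogonal matrices

Let $\tau(q)$ be the number of divisors of $q$. We give $\mathbb Z_p^n$ its uniform probability measure and use the following form of Hensel's lemma.

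(H) Let $B\in\mathbb Z_p^{j\times n}$ have rank $j$ modulo $p$, and let $\Theta$ be a polynomial map with coefficients in $\mathbb Z_p$. Then $z\mapsto Bz+p\,\Theta(z)$ sends the uniform measure on $\mathbb Z_p^n$ to the uniform measure on $\mathbb Z_p^j$.

Indeed, completing $B$ to an invertible matrix extends this map to an isometry of $\mathbb Z_p^n$.

**Lemma 1.** *The number of orthogonal $L\in\mathbb Q^{n\times n}$ with $qL$ integral is at most $2^{O(n^2)}\,\tau(q)^{3n/2}\,q^{\rho_n}$, with an absolute implied constant.*

*Proof.* The lattice $L\mathbb Z^n$ has exactly $2n$ unit vectors, so it determines $L$ up to $2^nn!$ choices. This lattice is in turn determined by the self-dual lattices $\Lambda:=L\mathbb Z_p^n$ for the primes $p\mid q$. Fix such a prime, and let $e$ be its exponent in $q$.

By the Smith normal form, there are a basis $f_1,\dots,f_n$ of $\mathbb Z_p^n$ and integers $e\ge a_1\ge\dots\ge a_n$ such that
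$$\Lambda=\bigoplus_i\mathbb Z_p\,p^{-a_i}f_i.$$
The matrix $L^{-1}=L^{\mathsf T}$ has the same elementary divisors as $L$, so $a_{n+1-i}=-a_i$. There are thus at most $(e+1)^{n/2}$ possible sequences $a$. Fix one, and let $r\le n/2$ be the number of its positive terms.

Consider tuples $(y_1,\dots,y_r)$ of vectors in $\mathbb Z_p^n$ that are linearly independent modulo $p$. Such a tuple *represents* $\Lambda$ if $y_i\in p^{a_i}\Lambda$ for all $i$. It is *admissible* if
$$y_i^{\mathsf T}y_j\equiv0\pmod{p^{a_i+a_j}}\qquad\text{for all } i\le j.$$
A representing tuple is admissible, since inner products in $\Lambda$ are $p$-adic integers. We compare the measures of the two kinds of tuples.

**A tuple represents at most one lattice.** Modulo $\mathbb Z_p^n$, the vectors $p^{-a_i}y_i$ generate a group of order $p^{a_1+\dots+a_r}$. This is also the order of $(\Lambda+\mathbb Z_p^n)/\mathbb Z_p^n$. The tuple therefore determines $\Lambda+\mathbb Z_p^n$, and hence its dual $\Lambda\cap\mathbb Z_p^n$. The latter lattice and the vectors $p^{-a_i}y_i$ generate $\Lambda$.

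**Representing tuples.** The set $\mathbb Z_p^n\cap p^{a_i}\Lambda$ has measure $p^{-s_i}$, where
$$s_i=\sum_{j>i}(a_i-a_j)=(n-i)a_i+a_1+\dots+a_i.$$
Its reduction modulo $p$ has dimension at least $i$. So at least half of this set is independent of $y_1,\dots,y_{i-1}$ modulo $p$. The tuples representing a given $\Lambda$ therefore have measure at least
$$2^{-r}\,p^{-\sum_{i\le r}a_i(n+r+1-2i)}. \tag{1}$$

**Admissible tuples.** Fix $y_1,\dots,y_{j-1}$, independent modulo $p$, and put
$$\Phi(y):=(y_1^{\mathsf T}y,\dots,y_{j-1}^{\mathsf T}y,\;y^{\mathsf T}y).$$
We claim that the admissible choices of $y_j$ have measure at most $\gamma_p\,p^{-\sum_{i\le j}(a_i+a_j)}$, where $\gamma_p:=2$ for odd $p$ and $\gamma_2:=2^{n+1}$.

Let $p$ be odd. Modulo $p$, the linear components of $\Phi$ vanish on a subspace of dimension $n-j+1>n/2$. Such a subspace is not self-orthogonal, so $y^{\mathsf T}y$ has at most $2p^{n-j}$ zeros on it. Consider one of these residue classes that is independent of $y_1,\dots,y_{j-1}$. By (H), on this class $\Phi$ is uniformly distributed in $(p\mathbb Z_p)^j$. Each class has measure $p^{-n}$, and the claim follows.

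Let $p=2$. Write $y=y^0+4z$, where $y^0$ is independent of $y_1,\dots,y_{j-1}$ modulo $2$. Up to additive constants, the components of $\Phi$ are
$$4\,y_i^{\mathsf T}z\quad(i<j)\qquad\text{and}\qquad 8\big((y^0)^{\mathsf T}z+2z^{\mathsf T}z\big).$$
By (H), the conditional probability of admissibility is at most $8\cdot4^{j-1}\cdot2^{-\sum_{i\le j}(a_i+a_j)}$. Since $2j\le n$, the claim follows again.

Multiplying over $j$, we find that the admissible tuples have measure at most
$$\gamma_p^{\,r}\,p^{-(r+1)\sum_{i\le r}a_i}. \tag{2}$$

**Conclusion.** Divide (2) by (1) and use $\sum_{1\le i\le n/2}(n-2i)=\rho_n$. The number of lattices with the given sequence $a$ is at most
$$(2\gamma_p)^r\,p^{\sum_{i\le r}a_i(n-2i)}\le(2\gamma_p)^{n/2}\,p^{e\rho_n}.$$
For odd $p$ we have $(2\gamma_p)^{n/2}=2^n\le(e+1)^n$. Hence there are at most $(e+1)^{3n/2}p^{e\rho_n}$ lattices in all. The prime $2$ costs a further factor $2^{O(n^2)}$. Multiplying over the primes dividing $q$ proves the lemma. ∎

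### 2.3 Proof of Theorem 1

*Proof.* Let $G$ have independent standard Gaussian entries, and let $A:=(G+G^{\mathsf T})/(16\sqrt n)$. The standard estimate $\mathbb E\|G\|\le2\sqrt n$ gives $\Pr[\|A\|\ge1]\le1/4$.

Put $\nu:=n(n-1)/2\ge n^2/4$. For a fixed orthogonal $L$, the matrix $L^{\mathsf T}AL$ has the same law as $A$. Its $\nu$ entries above the diagonal are independent Gaussians of variance $1/(128n)$. A ball of radius $\delta/\sqrt2$ in $\mathbb R^\nu$ has volume at most $(\pi e\delta^2/\nu)^{\nu/2}$. Multiplying by the maximum density gives
$$\Pr\big[\operatorname{off}(L^{\mathsf T}AL)\le\delta\big]\le(700\,\delta^2/n)^{\nu/2}. \tag{3}$$

**Part (i).** For $n\le5$, use Example 1 and the inequality $\operatorname{size}(L)\ge\log\operatorname{den}(L)$.

Now let $n\ge6$. Then $\rho_n+1+n/24\le\nu/2$. Since $\tau(q)=O(q^{1/36})$, Lemma 1 shows that at most $(C_1Q)^{\nu/2}$ orthogonal matrices have denominator at most $Q$, for an absolute constant $C_1$. Take $Q:=cn/\delta^2$ with $c$ small. By (3), the probability that one of these matrices solves Problem DIAG is at most $1/4$.

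There are $2^{O(s)}$ rational matrices of size at most $s$. For $\delta\le1/700$, the right-hand side of (3) is at most $(\delta/n)^{n^2/8}$. So, for small $c$, a solution of size at most $cn^2\log(n/\delta)$ also exists with probability at most $1/4$.

With positive probability, then, $\|A\|<1$ and $\operatorname{off}(L^{\mathsf T}AL)>\delta$ for every $L$ in these two finite families. These conditions are open, so some rational $A$ satisfies them.

**Part (ii).** By Lemma 1 and (3),
$$\Pr\big[q^*(A,2^{-j})\le2^{(j+1)\kappa}\big]\le2^{-j(\nu-\kappa(\rho_n+1)-o(1))}\qquad(j\to\infty).$$
These probabilities are summable when $\kappa<\kappa_n$. By the Borel–Cantelli lemma, almost surely only finitely many of the events occur. The claim follows because $q^*(A,\delta)$ is monotone in $\delta$ and $A$ has a positive density. ∎

## 3 Exact orthogonalization of integer vectors

### 3.1 Correctors

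Fix positive integers $d$ and $M$. A *corrector* is a subspace $\mathcal A\subseteq\mathbb R^n$ together with a vector $g\in\mathcal A\cap\mathbb Z^n$ such that:

- $\|g\|^2\le4000\,dM$;
- for every $f\in4\mathbb Z$ with $|f|\le2M$, there is $c\in\mathcal A\cap2\mathbb Z^n$ with $g^{\mathsf T}c=f$ and $\|c\|^2\le M/d$.

The next lemma builds a corrector from at most four orthogonal directions. Section 4 needs only the case $N=1$, $v'=0$.

**Lemma 2.** *Let $v_0,v_1,v_2,v'\in\mathbb Z^n$ be mutually orthogonal, with $\|v_0\|^2=\|v_1\|^2=\|v_2\|^2=N\ge1$ and $\|v'\|^2=N'\ge0$. Assume that*
$$\gcd(N,N')\le2\qquad\text{and}\qquad M\ge2^{18}d^3(N+N^2N').$$
*Then the span of these vectors is a corrector, with $g$ an integer combination of them. The vectors $g$ and $c$ can be computed in polynomial time.*

*Proof.* Let $b$ be the least positive integer with $Nb^4\ge64dM$. Then $b\ge2$, so $Nb^4\le1024dM$. Put
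$$g:=v_0+bv_1+b^2v_2+v'.$$
We have $\|g\|^2\le3Nb^4+N'\le4000dM$.

Let $f$ be given. Since $f/2$ is even, there is $t\in\{0,\dots,N-1\}$ such that $\mu:=(f/2-N't)/N$ is an integer. It satisfies $|\mu|\le2M/N$. Write
$$\mu=t_0+t_1b+t_2b^2,\qquad |t_0|,|t_1|<b,\qquad |t_2|\le|\mu|/b^2,$$
and let $c:=2(t_0v_0+t_1v_1+t_2v_2+tv')$. Then $g^{\mathsf T}c=2(N\mu+N't)=f$. Moreover,
$$\|c\|^2\le8Nb^2+\frac{16M^2}{Nb^4}+4N^2N'\le\frac M{2d}+\frac M{4d}+\frac M{4d}.$$
For the first term we used $Nb^2\le32\sqrt{NdM}$ and $M\ge2^{18}d^3N$. ∎

### 3.2 From rounded vectors to an orthogonal frame

Let $u_1,\dots,u_d\in\mathbb R^n$ be orthonormal, and let $q\ge2^{15}n^2$ be an even integer. Set
$$M:=8nq,\qquad T:=2^{12}dM\le q^2,\qquad R:=\sqrt{q^2-T}.$$
Let $y_j$ be obtained by rounding each entry of $Ru_j$ to a nearest even integer.

**Proposition 1 (Exact orthogonalization).** *Suppose that $\mathcal A_1,\dots,\mathcal A_d,\mathcal B_1,\dots,\mathcal B_d$ are mutually orthogonal subspaces, all orthogonal to $y_1,\dots,y_d$. Suppose also that, for each $j$:*

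*(a) $\mathcal A_j$ is a corrector, with vector $g_j$;*

*(b) every integer $r\in[M,q^2]$ with $r\equiv-\|g_j\|^2\pmod4$ is the squared norm of a vector in $\mathcal B_j\cap\mathbb Z^n$.*

*Then there are mutually orthogonal $x_1,\dots,x_d\in\mathbb Z^n$, each of norm exactly $q$, such that*
$$\|x_j/q-u_j\|\le2^9n/\sqrt q.$$

*Proof.* Since $\|y_j-Ru_j\|\le\sqrt n$, we have
$$\big|\|y_j\|^2-R^2\big|\le M\qquad\text{and}\qquad|y_i^{\mathsf T}y_j|\le M\quad(i\ne j).$$

**Inner products.** By induction on $i$, choose for every $j>i$ a vector $c_{ij}\in\mathcal A_i\cap2\mathbb Z^n$ with $\|c_{ij}\|^2\le M/d$ and
$$g_i^{\mathsf T}c_{ij}=-y_i^{\mathsf T}y_j-\sum_{l<i}c_{li}^{\mathsf T}c_{lj}. \tag{4}$$
This is possible by (a), because the right-hand side is a multiple of $4$ of absolute value at most $2M$. Let
$$z_j:=g_j+\sum_{i<j}c_{ij}.$$
Equation (4) says precisely that $(y_i+z_i)^{\mathsf T}(y_j+z_j)=0$. We also have $\|z_j\|^2\le4001dM$ and $\|z_j\|^2\equiv\|g_j\|^2\pmod 4$.

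**Lengths.** Put $r_j:=q^2-\|y_j\|^2-\|z_j\|^2$. Then
$$r_j\ge T-M-4001dM\ge M\qquad\text{and}\qquad r_j\equiv-\|g_j\|^2\pmod4.$$
By (b), there is $w_j\in\mathcal B_j\cap\mathbb Z^n$ with $\|w_j\|^2=r_j$. The vectors $x_j:=y_j+z_j+w_j$ are mutually orthogonal and have norm $q$.

**Error.** We have $\|x_j-y_j\|^2=q^2-\|y_j\|^2\le2T$ and $q-R\le\sqrt T$. Since $T\le2^{15}n^2q$,
$$\|x_j-qu_j\|\le\sqrt{2T}+\sqrt n+\sqrt T\le2^9n\sqrt q.\qquad∎$$

## 4 Diagonalization with short entries

### 4.1 Auxiliary results

Our algorithm first computes a solution with long entries and then shortens it. The first stage relies on the following result.

**Lemma 3** ([4, Theorem 2]). *For every rational symmetric $A$ and rational $\delta\in(0,1]$, a solution to Problem DIAG can be computed in deterministic polynomial time.*

We also use it to move the columns of a matrix almost entirely into a few rows.

**Lemma 4.** *Let $X\in\mathbb Q^{s\times m}$ with $1\le m<s$, and let $\epsilon\in(0,1]$ be rational. In polynomial time one can find an orthogonal $V\in\mathbb Q^{s\times s}$ such that the first $s-m$ rows of $VX$ have Frobenius norm at most $\epsilon$.*

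*Proof.* Apply Lemma 3 to $XX^{\mathsf T}$ with tolerance $\epsilon^2/s$, and let $V$ be the transpose of its output. Order the rows of $V$ so that $VXX^{\mathsf T}V^{\mathsf T}$ has a nondecreasing diagonal. The $s-m$ smallest eigenvalues of this matrix are zero. By Weyl's inequality, its first $s-m$ diagonal entries are at most $\epsilon^2/s$. These entries are the squared norms of the first $s-m$ rows of $VX$. ∎

The next factorization is due to Wonenburger [15]. We give a proof in order to bound the running time.

**Lemma 5.** *Given an orthogonal $V\in\mathbb Q^{s\times s}$, one can compute in polynomial time rational symmetric orthogonal matrices $J_1,J_2$ with $V=J_1J_2$.*

*Proof.* Let $\mathcal K_j$ be the span of the vectors $V^te_i$ with $i\le j$ and $0\le t<s$, and let $\mathcal K_0:=\{0\}$. These subspaces and their orthogonal complements are invariant under $V$ and $V^{-1}$. Let $v_j$ be the projection of $e_j$ onto $\mathcal K_{j-1}^\perp$. The vectors $V^tv_j$ span $\mathcal K_j\cap\mathcal K_{j-1}^\perp$, and these subspaces decompose $\mathbb R^s$ orthogonally.

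For each Laurent polynomial $\varphi$, define
$$J\big(\varphi(V)v_j\big):=\varphi(V^{-1})v_j.$$
The matrix $\varphi(V)$ commutes with its transpose $\varphi(V^{-1})$, so $\|\varphi(V)v_j\|=\|\varphi(V^{-1})v_j\|$. Thus $J$ is well defined and orthogonal. It satisfies $J^2=I$ and $JVJ=V^{-1}$. Hence $J_1:=J$ and $J_2:=JV$ are orthogonal involutions, and so they are symmetric.

**Running time.** Each $v_j$ is computed directly from the powers of $V$ by rational linear algebra, without using the earlier $v_i$. It therefore has polynomial size. The matrix $J$ solves the linear system $JV^tv_j=V^{-t}v_j$, with $1\le j\le s$ and $0\le t<s$. ∎

### 4.2 Rounding a matrix with spare coordinates

We need to write each integer $r\in[0,q^2]$ as a sum of $h$ squares, and we have two ways to do so.

- With $h:=4$, there is a Las Vegas algorithm that runs in expected polynomial time, with no unproved hypothesis [10, 11].
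- With $h:=\lceil\log\log q\rceil+5$, there is a deterministic one. Subtracting the largest square not exceeding $r$ leaves a remainder $r'$ with $r'/4\le\sqrt{r/4}$. After $h-4$ such steps the remainder is at most $8$, and four more squares suffice.

This is the only point at which the two algorithms of Theorem 2 differ.

We say that an orthogonal matrix *acts on* a set $S$ of coordinates if it fixes $e_i$ for every $i\notin S$.

**Proposition 2 (Rounding with spare coordinates).** *Let $q\ge2^{15}n^2$ be even, let $h$ be one of the two values above, and assume $n\ge3(h+3)$. Let $V\in\mathbb Q^{n\times n}$ be orthogonal and act on at most $n-\lfloor n/3\rfloor$ coordinates. One can compute an orthogonal $\hat V$ such that*
$$\operatorname{den}(\hat V)\ \text{divides}\ q^{24(h+3)}\qquad\text{and}\qquad\|\hat V-V\|_F\le2^{12}n^2/\sqrt q.$$
*The running time is polynomial in $\operatorname{size}(V)+\log q$, in expectation if $h=4$.*

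*Proof.* Apply Lemma 5 on the coordinates on which $V$ acts, obtaining $V=J_1J_2$. For each $J_i$, compute a rational orthogonal basis of its $(-1)$-eigenspace by Gram–Schmidt orthogonalization. Split this basis into at most $6(h+3)$ groups, each of size at most $\lfloor n/(3h+9)\rfloor$.

Then $V$ is a product of at most $12(h+3)$ matrices of the form
$$J=I-2\sum_{j=1}^du_ju_j^{\mathsf T},$$
where $u_1,\dots,u_d$ are the normalized vectors of one group. The group sizes sum to at most $2n$.

Fix one group. The vectors $u_j$ vanish on a common set of $\lfloor n/3\rfloor\ge(h+3)d$ coordinates, and so do the rounded vectors $y_j$. Among these coordinates, assign three to each $\mathcal A_j$ and $h$ to each $\mathcal B_j$, without overlap. Since $M=8nq\ge2^{18}d^3$, Lemma 2 with $N=1$ and $v'=0$ gives condition (a) of Proposition 1. Condition (b) holds by the choice of $h$.

Let $x_1,\dots,x_d$ be the resulting vectors, and replace $J$ by
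$$\hat J:=I-\frac2{q^2}\sum_{j=1}^dx_jx_j^{\mathsf T}.$$
This matrix is orthogonal, and its denominator divides $q^2$. It satisfies
$$\|\hat J-J\|_F\le4\sum_j\|x_j/q-u_j\|\le2^{11}dn/\sqrt q.$$
Let $\hat V$ be the product of the matrices $\hat J$. In a product of orthogonal matrices, the Frobenius error is at most the sum of the errors of the factors. Both bounds follow.

**Running time.** The entries of $Ru_j$ are signed square roots of rationals of polynomial size, so they can be rounded exactly in polynomial time. Each application of Proposition 1 makes $O(d^2)$ calls to Lemma 2 and computes $d$ representations as sums of squares. ∎

### 4.3 Proof of Theorem 2

*Proof.* For orthogonal $L,L'$ and $\|A\|\le1$, we have
$$\operatorname{off}(L^{\mathsf T}AL)\le\operatorname{off}(L'^{\mathsf T}AL')+2\|L-L'\|_F. \tag{5}$$
Put $\epsilon:=\delta/15$, and let $q$ be the least power of two with $q\ge(2^{12}n^2/\epsilon)^2$. Thus $q=(n/\delta)^{O(1)}$. Choose $h$ as in Section 4.2. It suffices to achieve denominator $q^{O(h)}$, and a power of two when $n\ge3(h+3)$.

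By Lemma 3, compute a rational orthogonal $L_0$ with
$$L_0^{\mathsf T}AL_0=\Delta+E,\qquad\|E\|_F\le\epsilon,$$
where $\Delta$ is the diagonal part. Note that $\|\Delta\|\le1$.

**Small dimension.** Suppose that $n<3(h+3)$. By Lemma 5 and Gram–Schmidt orthogonalization, $L_0$ is a product of at most $2n$ reflections $I-2uu^{\mathsf T}$. Replace each by $I-2xx^{\mathsf T}/\|x\|^2$, where $x$ is an integer vector nearest to $qu$. Each new factor has denominator at most $4q^2$ and Frobenius error at most $4\sqrt n/q$. The total error is at most $\epsilon$, and the denominator is at most $(2q)^{4n}=q^{O(h)}$. Inequality (5) finishes this case.

**Four factors.** Suppose now that $n\ge3(h+3)$, and let $m:=\lfloor n/3\rfloor$. Split the coordinates into consecutive blocks $B_1,B_2,B_3$ of sizes $m$, $n-2m$, $m$. Let $X$ consist of the last $m$ columns of $L_0$.

Lemma 4 gives $V_1$, acting on $B_1\cup B_2$, such that the rows $B_1$ of $V_1X$ have Frobenius norm at most $\epsilon$. A second application gives $V_2$, acting on $B_2\cup B_3$, such that the rows $B_2$ of $V_2V_1X$ also have Frobenius norm at most $\epsilon$.

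Partition $W:=V_2V_1L_0$ according to $(B_1\cup B_2,\,B_3)$. Since $W$ is orthogonal, its two off-diagonal blocks have the same Frobenius norm, which is at most $\sqrt2\,\epsilon$. So its block diagonal part $W_0$ satisfies $\|W-W_0\|_F\le2\epsilon$ and $\|W_0\|\le1$. The matrix
$$A':=V_2V_1AV_1^{\mathsf T}V_2^{\mathsf T}=W(\Delta+E)W^{\mathsf T}$$
is therefore within Frobenius distance $5\epsilon$ of the block diagonal matrix $W_0\Delta W_0^{\mathsf T}$.

Apply Lemma 3, with tolerance $\epsilon$, to the two diagonal blocks of $A'$. This gives $V_3$ acting on $B_1\cup B_2$ and $V_4$ acting on $B_3$. For $L_1:=V_1^{\mathsf T}V_2^{\mathsf T}V_3V_4$, we obtain $\operatorname{off}(L_1^{\mathsf T}AL_1)\le7\epsilon$.

**Rounding.** Proposition 2 applies to each of the four factors of $L_1$, with error at most $\epsilon$. Let $L$ be the product of the rounded factors. By (5),
$$\operatorname{off}(L^{\mathsf T}AL)\le7\epsilon+8\epsilon=\delta.$$
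The denominator of $L$ divides $q^{96(h+3)}$, which is a power of two.

**Running time.** We call Lemmas 3–5 and Proposition 2 a bounded number of times. All intermediate matrices thus have polynomial size. The total time is polynomial in $\operatorname{size}(A)+\operatorname{size}(\delta)$, in expectation if $h=4$. ∎

### 4.4 Two consequences

In [4, Theorem 3], the inertia is preserved by lowering the tolerance below an exponentially small bound on the nonzero eigenvalues. This extra precision in $L$ can be avoided.

**Corollary 1 (Preserving the inertia).** *After $C$ is increased, both algorithms of Theorem 2 can also output a rational diagonal matrix $D$, with the same inertia as $A$, such that $\|L^{\mathsf T}AL-D\|_F\le\delta$. The nonzero entries of $D$ have absolute value at least $1/\zeta$, where $\zeta$ is an integer computable in polynomial time from $A$ alone.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. Their signs can be computed in polynomial time by symmetric Gaussian elimination. So can an integer $\zeta$ with $|\lambda_i|\ge1/\zeta$ whenever $\lambda_i\ne0$, by [4, Section 3.1].

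Run Theorem 2 with tolerance $\delta':=\delta/n$. Order the columns of $L$ so that the diagonal entries $b_i$ of $L^{\mathsf T}AL$ are nonincreasing. Weyl's inequality gives $|b_i-\lambda_i|\le\delta'$.

Among the sets $(-\infty,-1/\zeta]$, $\{0\}$ and $[1/\zeta,\infty)$, take the one containing $\lambda_i$, and let $D_{ii}$ be its point nearest to $b_i$. Then $|D_{ii}-b_i|\le\delta'$, so the total error is at most $\sqrt{n+1}\,\delta'\le\delta$. ∎

**Corollary 2 (Rounding orthogonal matrices).** *Let $n\ge2$ and $\delta\in(0,1]$. Every real orthogonal $n\times n$ matrix $U$ is within Frobenius distance $\delta$ of a rational orthogonal matrix of denominator $(n/\delta)^{O(1)}$. The denominator can be taken to be a power of two if $n\ge21$. For rational $U$ and $\delta$, such a matrix can be found in expected polynomial time.*

*Proof.* Rational orthogonal matrices are dense, so we may assume that $U$ and $\delta$ are rational. Apply Theorem 2, with tolerance $\delta/(4n)$, to
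$$A:=U\operatorname{diag}(1/n,2/n,\dots,1)\,U^{\mathsf T}.$$
Let $Q:=U^{\mathsf T}L$, and let $b_j$ be the diagonal entries of $L^{\mathsf T}AL$. Then
$$\sum_{i,j}(i/n-b_j)^2Q_{ij}^2=\operatorname{off}(L^{\mathsf T}AL)^2\le\frac{\delta^2}{16n^2}.$$
Let $i(j)$ minimize $|i/n-b_j|$. Every other index $i$ has $|i/n-b_j|\ge1/(2n)$. Hence the entries $Q_{ij}$ with $i\ne i(j)$ have squares summing to at most $\delta^2/4$.

Let $P$ have columns $\pm e_{i(j)}$, with the signs of the entries $Q_{i(j)j}$. Then $\|Q-P\|_F\le\delta/\sqrt2<1$. So $P$ is nonsingular, and hence a signed permutation matrix. Return $LP^{\mathsf T}$. ∎

## 5 Matrices of low rank

For Theorem 3 we apply Proposition 1 only once, directly to the eigenvectors. These need not vanish on any coordinate, so we must first find spare directions. We must then complete the resulting frame without enlarging its denominator much. In this section, implied constants may depend on $n$.

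### 5.1 Spare directions

Let $n\ge200k$, and identify the first $200k$ coordinates with $50k$ quaternions. Left multiplication by the four quaternion basis elements gives signed permutation matrices $K_0=I,K_1,K_2,K_3$. We call $K_0v,\dots,K_3v$ the *quadruple* of $v$. Its members are mutually orthogonal and have the same length.

Each product $K_a^{\mathsf T}K_b$ equals some $\pm K_c$. Hence, if $v$ is orthogonal to the quadruple of $w$, then the two quadruples are orthogonal.

**Lemma 6.** *Let $n\ge200k$, let $q$ be sufficiently large in terms of $n$, and put $\ell:=q^{1/11}$. Let $y_1,\dots,y_k\in\mathbb Z^n$ have norm at most $2q$. There are $2k$ pairs $(v,v')$ of nonzero vectors in $\mathbb Z^{200k}\times\{0\}$, each satisfying*
$$\|v\|\le\ell,\qquad\|v'\|\le2n\ell^3,\qquad\gcd(\|v\|^2,\|v'\|^2)\le2,$$
*whose $4k$ quadruples are orthogonal to each other and to $y_1,\dots,y_k$.*

*Proof.* Truncate the $y_i$ to their first $200k$ coordinates. We choose the $4k$ vectors one at a time.

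**A short sublattice.** At a given step, let $\Gamma$ be the lattice of vectors in $\mathbb Z^{200k}$ orthogonal to the quadruples of the $y_i$ and of all vectors chosen so far. There are at most $20k$ constraints, so $\Gamma$ has rank at least $180k$.

A primitive sublattice of the integer lattice has the same determinant as its orthogonal lattice. Hadamard's inequality therefore gives
$$\det\Gamma\le(2q)^{4k}\,\ell^{8k}\,(2n\ell^3)^{8k}=O(\ell^{76k}).$$

Let $r:=100k+1$. All successive minima of $\Gamma$ are at least $1$. By Minkowski's second theorem, the $r$th minimum $\mu_r$ satisfies $\mu_r^{80k}=O(\ell^{76k})$.

Let $\Gamma'\subseteq\Gamma$ consist of the integer points in the span of $r$ independent vectors of $\Gamma$ of length at most $\mu_r$. This primitive lattice has a basis of vectors of length at most $r\mu_r$ [2]. For large $q$, we have $r\mu_r\le\ell$.

**Choosing the vector.** If the next vector is the first of a pair, take any vector of this basis.

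Otherwise, let $N\le\ell^2$ be the squared norm of its partner. Modulo any prime $p$, the lattice $\Gamma'$ has dimension $r$, which is more than half the ambient dimension. So there are $a,b\in\Gamma'$ with $p\nmid a^{\mathsf T}b$. One of $a$, $b$, $a+b$ then has squared norm not divisible by $p$ if $p$ is odd, and not divisible by $4$ if $p=2$.

This property depends only on the class modulo $p\Gamma'$. By the Chinese remainder theorem, a single $v'\in\Gamma'$ has it for all $p\mid2N$, with basis coefficients in $[0,2N)$. Then $v'\ne0$, $\gcd(N,\|v'\|^2)\le2$, and $\|v'\|\le2Nr\ell\le2n\ell^3$. ∎

### 5.2 Completing a frame

**Lemma 7.** *For every $n$ there is a positive integer $D_n$ with the following property. If $x_1,\dots,x_k\in\mathbb Z^n$ are mutually orthogonal and have the same integer norm $q\ge1$, then $x_1/q,\dots,x_k/q$ are the first columns of an orthogonal matrix whose denominator divides $D_nq$.*

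*Proof.* The lattice $\Lambda_0:=q\mathbb Z^n+\sum_j\mathbb Z\,x_j/q$ has integer inner products, so it is contained in its dual $\Lambda_0^*$. Define
$$\Lambda:=\Lambda_0+(\Lambda_0^*\cap\mathbb Z^n)\subseteq\tfrac1q\mathbb Z^n.$$
Its dual is $\Lambda_0^*\cap(\Lambda_0+\mathbb Z^n)$. This equals $\Lambda$ because $\Lambda_0\subseteq\Lambda_0^*$, so $\Lambda$ is unimodular.

Unit vectors split off orthogonally from an integral lattice. Hence the vectors of $\Lambda$ orthogonal to $x_1,\dots,x_k$ form a positive definite unimodular lattice $\Lambda'$ of rank $n-k$. By Witt's cancellation theorem, the rational span of $\Lambda'$ has an orthonormal basis.

Up to isometry, there are finitely many positive definite unimodular lattices of rank at most $n$. So there is $D_n$, depending only on $n$, such that $D_n^{-1}\Lambda'$ contains an orthonormal basis. We use it for the remaining columns. ∎

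### 5.3 Proof of Theorem 3

*Proof.* The lower bound is Example 1. For the upper bound, let $k:=\lfloor n/200\rfloor$, and write
$$A=\sum_{j=1}^k\lambda_ju_ju_j^{\mathsf T}$$
with $u_1,\dots,u_k$ orthonormal and $|\lambda_j|\le1$. Let $q$ be an even integer, sufficiently large in terms of $n$. Define $M$ and $y_1,\dots,y_k$ as in Section 3.2, with $d:=k$.

Apply Lemma 6. For each pair, write $N:=\|v\|^2$ and $N':=\|v'\|^2$. Then
$$N+N^2N'=O(\ell^{10})=o(q).$$
Assign two pairs to each index $j$, ordered so that $\gcd(N,N')$ for the second pair divides that for the first. We check the hypotheses of Proposition 1.

**Condition (a).** Apply Lemma 2 to the vectors $K_0v,K_1v,K_2v,v'$ of the first pair. Its hypothesis on $M$ holds for large $q$. This gives a corrector $\mathcal A_j$, and $\|g_j\|^2$ is divisible by the gcd of the first pair.

**Condition (b).** Let $\mathcal B_j$ be spanned by the two quadruples of the second pair. By Lagrange's theorem, every number $Nr_1+N'r_2$ with integers $r_1,r_2\ge0$ is the squared norm of an integer vector in $\mathcal B_j$. These numbers include all multiples of $\gcd(N,N')$ that are at least $NN'$, and $NN'\le M$ for large $q$. The gcd divides both $4$ and $\|g_j\|^2$, so condition (b) holds.

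**Conclusion.** Proposition 1 now gives $x_1,\dots,x_k$. Lemma 7 completes the vectors $x_j/q$ to an orthogonal matrix $L$ with $\operatorname{den}(L)\le D_nq$. This matrix exactly diagonalizes
$$\hat A:=q^{-2}\sum_j\lambda_jx_jx_j^{\mathsf T}.$$
Therefore
$$\operatorname{off}(L^{\mathsf T}AL)\le\|A-\hat A\|_F\le2\sum_j\|x_j/q-u_j\|\le2^{10}kn/\sqrt q.$$
A suitable $q=O(\delta^{-2})$ makes the right-hand side at most $\delta$. ∎
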